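# Never-Ending Semantic Bootstrapping without Drift under Bounded Order Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**—A bootstrapping system uses what it has extracted to read more text, so one mistake can breed many. This is known as semantic drift. We show that the order of items in lists can prevent drift indefinitely, at a polylogarithmic cost in evidence. We assume that, given the past, an invalid candidate fact precedes a co-listed valid one with probability at most $\eta$, while two valid candidates appear in each order with probability at least $\gamma>\eta$. An adaptive adversary controls everything else. For $n$ candidates, of which a set $K$ is valid, we give a one-pass algorithm that takes polynomial time per sentence and, with high probability, never links a valid candidate to an invalid one. For known constants $\eta,\gamma$ and sentences of bounded length, only $O(|K|\log^2 n)$ sentences of an infinite stream list two valid candidates that it has not yet linked. We prove a lower bound of $\Omega(|K|\log(n/|K|))$ for $\eta>0$, and show that $\eta<\gamma$ is necessary. Under the planted clique hypothesis, no efficient algorithm has such a guarantee when order is replaced by a symmetric similarity signal.

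**Index Terms**—Information extraction, semantic bootstrapping, semantic drift, minimum cut, martingale

## 1 Introduction

Systems such as KnowItAll [1], NELL [2], and Probase [3] build knowledge bases by feeding their own output back into the extractor. Their best-known failure is *semantic drift* [4]: a false fact is accepted and then serves as evidence for further false facts. *Semantic bootstrapping*, the method behind Probase, keeps the Hearst patterns [5] fixed and uses known facts to interpret the lists that they match. Its central rule is that valid items come first, so an item listed before a trusted item can be extracted. The rule is usually right, but its exceptions propagate.

**Example 1 (Drift).** Suppose that (*fruit*, *apple*) is known.

1) $\cdots$ fruits such as pears, plums, and apples $\cdots$
2) $\cdots$ snacks and fruits such as yogurt and apples $\cdots$
3) $\cdots$ toppings for fruits such as cream, honey, and yogurt $\cdots$

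Sentence 1) yields two fruits. Sentence 2) yields *yogurt*. Once *yogurt* is trusted, sentence 3) can be misread as naming two more fruits.

Wu, Li, Wang, and Zhu [6] asked whether the observed success of semantic bootstrapping can be guaranteed. Under uniformity assumptions and large-corpus approximations, they derived a logarithmic number of rounds and bounded the final precision in terms of that of the first two rounds. They left the improvement of recall to future work. The question behind their study remains: *can a system keep learning from its own conclusions, on text that it does not control, without drifting and without giving up recall?*

Simply demanding more evidence does not answer it.

**Example 2 (The Cost of Caution).** Suppose that every two valid candidates are listed together exactly once, and that there is one seed. A rule that extracts a candidate after it precedes one known fact is fooled by a single faulty sentence. A rule that asks for two such sentences extracts nothing. Almost all of the evidence concerns two candidates of which neither is known.

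A good extractor must therefore also reason about unknown candidates. Most of these may be invalid, and nothing can be assumed about how invalid candidates are listed among themselves.

In this paper, we answer the question affirmatively in the following model. An invalid candidate precedes a valid one with probability at most $\eta$, and two valid candidates occur in each order with probability at least $\gamma>\eta$. Let there be $n$ candidates, and let $K$ be the valid ones. For known constants $\eta,\gamma$ and sentences of bounded length, we give a one-pass algorithm that *links* candidates into groups. It has the following guarantees, the last two with high probability.

- *Efficiency.* It stores $O(n\log^2 n)$ comparisons and spends polynomial time per sentence (Theorem 1).
- *Precision.* It never links a valid candidate to an invalid one, however long it runs (Theorem 2).
- *Recall.* Only $O(|K|\log^2 n)$ sentences ever list two valid candidates that are not yet linked (Theorem 3).

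No expansion, connectivity, or frequency condition is needed, and the sentences may be chosen by an adversary who watches the algorithm. Even with noise-free text, $|K|-1$ sentences are needed to connect $K$. The invalid candidates thus affect the cost only through the logarithm of their number.

On a fixed corpus with independently ordered sentences, it follows that one seed extracts any valid set containing it whose edge connectivity is a sufficiently large multiple of $\log^2 n$ (Theorem 4). Section 6 shows that one logarithm and the condition $\eta<\gamma$ are necessary, and that order is computationally essential under the planted clique hypothesis.

## 2 Semantic Bootstrapping

In this section we state the model and describe the algorithm.

### 2.1 Problem Formulation

As in [6], a sentence $s$ has a set $X_s$ of candidate super-concepts and a list $Y_s$ of candidate sub-concepts, read outward from the pattern keywords. A *candidate* is a pair $(x,y)$. Let $V$ be the set of candidates, $n=|V|$, and let $K\subseteq V$ be the fixed, nonempty, unknown set of valid ones. We are given a bound $m$ with $|K|\le m\le n$; one may always take $m=n$.

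For $x\in X_s$ and distinct $y,y'\in Y_s$, the candidates $u=(x,y)$ and $v=(x,y')$ are *co-listed*, and $\{u,v\}$ is a *comparison* offered by $s$. Its *order* says which of $y,y'$ comes first. Each sentence offers between $1$ and $\ell$ comparisons. The algorithm selects one of them uniformly at random, so its input is a stream of comparisons, possibly infinite.

The knowledge $\Gamma$ is a partition of $V$ into *groups*, which can only merge. Two candidates are *linked* if they share a group. Given valid seeds, we extract every candidate linked to a seed. There are two kinds of failure:

- *Drift* occurs if a valid candidate is ever linked to an invalid one. Without drift, the precision is 100 percent.
- A *miss* is a comparison between two valid candidates that are not linked when it arrives.

Misses include every comparison between an extracted candidate and a valid one that has not been extracted.

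### 2.2 Assumptions

The *content* of a sentence consists of $X_s$ and the unordered set $Y_s$. It may depend arbitrarily on the past, including the state of the algorithm. Fix known parameters $0\le\eta<\gamma\le\frac12$. The following probabilities are conditional on the past and on the content of the current sentence.

**Assumption 1.** *If a valid $u$ and an invalid $v$ are co-listed, then $v$ precedes $u$ with probability at most $\eta$.*

**Assumption 2.** *If two valid candidates are co-listed, then each precedes the other with probability at least $\gamma$.*

The order of two invalid candidates is unrestricted. In particular, nothing is required of a wrong super-concept for which no listed item is valid.

**Remark 1.** Assumption 1 is a quantitative form of Property 3 in [6]. Suppose, for example, that each sentence is ordered arbitrarily with conditional probability $\rho$, and otherwise lists its valid items first, in uniformly random order. Then the assumptions hold with $\eta=\rho$ and $\gamma=(1-\rho)/2$, for every $\rho<\frac13$.

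### 2.3 The Algorithm

Let $\delta\in(0,\frac12)$ be a failure probability. Put $\lambda=(\gamma+\eta)/2<\frac12$ and $\varepsilon=(\gamma-\eta)/2\le\frac14$, and define

$$h=1+\left\lceil\frac{\ln(12m/\delta)}{4\varepsilon}\right\rceil,\qquad T=\left\lceil\log_2\frac{2hn}{\delta}\right\rceil,\qquad k=\left\lceil\frac{40}{\varepsilon^2}\ln\frac{4mT}{\delta}\right\rceil. \tag{1}$$

The algorithm stores some comparisons as edges of multigraphs $H_0,\ldots,H_{T-1}$ on $V$. An edge of $H_j$ has *level* $j$. A *block* of $H_j$ is a maximal vertex set that induces a $k$-edge-connected subgraph, where single vertices count as $k$-edge-connected. These are the strong components of Benczúr and Karger [7]. The blocks partition $V$. Adding one edge either leaves them unchanged or unites several of them into one.

We regard each $B\subseteq V$ as the hypothesis that $K=B$. We say that $B$ *separates* a comparison if it contains exactly one end. For a stored comparison $e$, define

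$$f_e(B)=\begin{cases}1-\lambda&\text{if $B$ separates $e$ and the end outside $B$ came first,}\\-\lambda&\text{if $B$ separates $e$ and the end inside $B$ came first,}\\0&\text{otherwise.}\end{cases}$$

The *evidence against* $B$ is

$$W(B)=h\,|V\setminus B|+\sum_{j=0}^{T-1}2^j\sum_{e\in H_j}f_e(B). \tag{2}$$

One can view $W(B)$ as the capital of a gambler who bets against $B$, staking $2^j$ on each comparison of level $j$. The *confidence* that $u$ and $v$ belong together is

$$\mathit{Conf}(u,v)=\min\{W(B): B\text{ separates }\{u,v\}\}. \tag{3}$$

**Algorithm 1.** Bootstrapping on Confidence

```
Input:  a stream of comparisons
Output: the partition Γ, maintained at all times
1: H_0, ..., H_{T-1} ← empty;  Γ ← all singletons;
2: foreach comparison e = {u, v} do
3:    j ← the least i < T such that u and v lie in different
          blocks of H_i, or j ← T if there is no such i;
4:    if Conf(u, v) ≥ 2^j then
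5:       if j < T then read the order of e and add e to H_j;
6:       else merge the groups of u and v in Γ;
7: end
```

Existing knowledge decides whether a sentence is read and how much it counts. Both decisions are made *before* its order is seen. We use this fact throughout the analysis.

## 3 Efficiency

The results of this section are deterministic. We first show that every level stays sparse.

**Lemma 1.** *For every nonempty $C\subseteq V$ and every $j$, the graph $H_j$ has at most $k(|C|-1)$ edges inside $C$.*

**Proof.** Suppose that a set of at least two vertices induces a $(k+1)$-edge-connected subgraph of $H_j$. Just before its last edge was added, that subgraph was $k$-edge-connected. The ends of this edge were then in one block, contrary to line 3. Hence every set of at least two vertices has a cut with at most $k$ edges. Splitting $C$ into singletons along such cuts takes $|C|-1$ splits and accounts for all its edges. □

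**Lemma 2.** *The function $W$ is submodular, that is, $W(A)+W(B)\ge W(A\cup B)+W(A\cap B)$. The value $\mathit{Conf}(u,v)$ can be found by two maximum-flow computations.*

**Proof.** If $p$ came first in $e=\{p,q\}$, then

$$f_e(B)=\left(\tfrac12-\lambda\right)\mathbf 1[B\text{ separates }e]+\tfrac12\big(\mathbf 1[q\in B]-\mathbf 1[p\in B]\big).$$

Since $\lambda<\frac12$, the function $W$ is a nonnegative cut function plus a sum of single-vertex terms, and so it is submodular. Up to an additive constant, each single-vertex term is represented by an arc from a source or to a sink. Minimizing $W$ subject to $u\in B$ and $v\notin B$ is therefore a minimum source–sink cut problem. The same holds with $u$ and $v$ exchanged. □

**Theorem 1.** *Algorithm 1 stores at most $Tk(n-1)$ comparisons. For a fixed rational $\lambda$, its time per comparison is polynomial in $n$, $k$, and $T$, regardless of the length of the stream.*

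**Proof.** Apply Lemma 1 with $C=V$, and then Lemma 2. The blocks can be found by repeatedly splitting along cuts with fewer than $k$ edges. □

## 4 Precision

We use Ville's inequality [8]: a nonnegative supermartingale with initial value at most $w$ ever reaches $w'>0$ with probability at most $w/w'$. The purpose of line 4 is to keep every gambler solvent.

**Lemma 3.** *At all times, $W(B)\ge0$ for every $B\subseteq V$.*

**Proof.** This holds initially. Storing $e$ at level $j$ changes $W(B)$ only if $B$ separates $e$. In that case $W(B)\ge2^j$ beforehand, by line 4, and the decrease is at most $\lambda2^j$. □

**Theorem 2.** *Under Assumption 1, the probability that Algorithm 1 ever drifts is at most $\delta/2$.*

**Proof.** The value $W(K)$ changes only when a comparison between a valid and an invalid candidate is stored. At level $j$, the conditional mean of the change is at most $2^j(\eta-\lambda)<0$. By Lemma 3, $W(K)$ is a nonnegative supermartingale, and its initial value is at most $hn$. So it ever reaches $2^T$ with probability at most $hn/2^T\le\delta/2$.

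Outside this event, $\mathit{Conf}(u,v)\le W(K)<2^T$ whenever $u\in K$ and $v\notin K$. Line 6 then applies only to two valid or two invalid candidates, and by induction no group contains both kinds. □

## 5 Recall

Line 4 could in principle reject almost everything. The confidence is a minimum over exponentially many hypotheses, and the adversary can drive many of them to nearly zero evidence. We show that, with high probability, a comparison between valid candidates is nevertheless never rejected. Table 1 collects the notation, in which $S\subseteq K$.

**TABLE 1. Notation Used in the Analysis of Recall**

| Notation | Description |
|---|---|
| $c_j(S)$ | The number of edges of $H_j$ separated by $S$ |
| $d_e(S)$ | $f_e(K\setminus S)-f_e(K)$ |
| $D_j(S)$ | $\sum_{e\in H_j}d_e(S)$ |
| $L_j(S)$ | $\exp\big(2\varepsilon^2c_j(S)-4\varepsilon D_j(S)\big)$ |

### 5.1 A Basic Property of the Evidence

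Our first step removes all comparisons between invalid candidates from the analysis.

**Lemma 4.** *For every $B\subseteq V$, with $S=K\setminus B$,*

$$W(B)\ge h|S|+\sum_{j=0}^{T-1}2^jD_j(S). \tag{4}$$

**Proof.** By Lemmas 2 and 3,

$$W(B)\ge W(B\cup K)+W(B\cap K)-W(K)\ge W(K\setminus S)-W(K).$$

By (2), the last expression is the right side of (4). □

If $S$ does not separate $e$, then $d_e(S)=0$. Otherwise write $e=\{u,v\}$ with $u\in S$. Then

$$d_e(S)=\begin{cases}\mathbf 1[u\text{ first}]-\lambda&\text{if }v\in K\setminus S,\\ \lambda-\mathbf 1[v\text{ first}]&\text{if }v\notin K.\end{cases}$$

In *both* cases the conditional mean is at least $\varepsilon$, by Assumptions 2 and 1 respectively. Also, $d_e(S)$ ranges over an interval of length one. Hoeffding's lemma [9] states that such a variable $d$ satisfies $E[\exp(\theta d)]\le\exp(\theta E[d]+\theta^2/8)$ for all real $\theta$. Taking $\theta=-4\varepsilon$ gives

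$$E\big[\exp(2\varepsilon^2-4\varepsilon d_e(S))\mid\text{the past and the ends of }e\big]\le1. \tag{5}$$

Hence each $L_j(S)$ is a nonnegative supermartingale with initial value $1$.

### 5.2 Controlling All Cuts at Once

We need lower bounds on $D_j(S)$ for all $S$ and at all times. At level $0$, the initial capital pays for a direct union bound.

**Lemma 5.** *Under Assumptions 1 and 2, with probability at least $1-\delta/4$, at all times and for all $S\subseteq K$,*

$$D_0(S)\ge\tfrac{\varepsilon}{2}c_0(S)-(h-1)|S|. \tag{6}$$

**Proof.** The supermartingale $\sum_{S\subseteq K}m^{-|S|}L_0(S)$ starts at $(1+1/m)^{|K|}<3$. With probability at least $1-\delta/4$, it stays below $12/\delta$. Then $\ln L_0(S)\le|S|\ln(12m/\delta)$ for every nonempty $S$, which gives (6) by the choice of $h$. The case $S=\emptyset$ is trivial. □

At higher levels we cannot afford a loss proportional to $|S|$, since a large set may have a small cut. We instead charge the loss to the cut one level below. We use the theorem of Karger and Stein [10]: in a weighted graph on $r$ vertices whose cuts all have weight at least $c>0$, at most $r^{2i}$ cuts have weight at most $ic$, for each integer $i\ge1$.

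**Lemma 6.** *Consider a weighted graph on at most $m+1$ vertices whose cuts all have weight at least $c>0$. Let $\theta>0$, and suppose that $\xi=(m+1)^4\exp(-\theta c)\le\frac12$. Then*

$$\sum_U\exp(-\theta\,\mathrm{cut}(U))\le4\xi,$$

*where $U$ ranges over the nonempty proper vertex subsets.*

**Proof.** At most $2(m+1)^{2i+2}\le2(m+1)^{4i}$ sets $U$ have cut weight in $[ic,(i+1)c)$. So the sum is at most $2\sum_{i\ge1}\xi^i\le4\xi$. □

A union bound over the cuts of $H_{j-1}$ is not legitimate here, because the adversary builds that graph while watching the orders at level $j$. The next proof uses a mixture of supermartingales that follows the blocks as they unite.

**Lemma 7.** *Fix $1\le j<T$. Under Assumptions 1 and 2, with probability at least $1-\delta/(4T)$, at all times and for all $S\subseteq K$,*

$$D_j(S)\ge\tfrac{\varepsilon}{2}c_j(S)-\tfrac{\varepsilon}{8}c_{j-1}(S). \tag{7}$$

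**Proof.** In this proof, blocks are those of $H_{j-1}$. By line 3, every edge of $H_j$ lies inside a block. Therefore

$$L_j(S)=\prod_{\text{blocks }X}L_j(S\cap X), \tag{8}$$

and a factor equals $1$ if $S\cap X$ is $\emptyset$ or $X$.

Put $a=\varepsilon^2/4$. For a block $X$ and $S\subseteq X$, let $c_X(S)$ count the edges of $H_{j-1}$ between $S$ and $X\setminus S$. Define

$$Z_X=\sum_{S\subseteq K\cap X,\ S\ne X}\exp(-a\,c_X(S))\,L_j(S),\qquad M=\prod_{\text{blocks }X}Z_X. \tag{9}$$

The term $S=\emptyset$ shows that $Z_X\ge1$. Initially $M=1$.

*Steps that unite no blocks.* If an edge is added to $H_j$, only one factor $Z_X$ changes. By (5), its conditional mean does not exceed its previous value. If an edge is added to $H_{j-1}$, it joins two different blocks, so $M$ is unchanged unless blocks unite. No other step affects $M$.

*Steps that unite blocks.* Suppose that $X_1,\ldots,X_q$ unite into $X$, where $q\ge2$. Call a block *valid* if it is contained in $K$. We claim that

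$$Z_X\le\left(1+\frac1m\right)\prod_{i=1}^qZ_{X_i}, \tag{10}$$

and that the factor $1+1/m$ can be omitted if no $X_i$ is valid.

For a set $S$ in the sum $Z_X$, let $c'(S)$ count the edges of $H_{j-1}$ that join two different $X_i$ and are separated by $S$. Define the *trace* $(S_1,\ldots,S_q)$ of $S$ by $S_i=S\cap X_i$, except that $S_i=\emptyset$ when $X_i\subseteq S$. By (8), applied to the old blocks, the term of $S$ equals

$$\exp(-a\,c'(S))\prod_{i=1}^q\exp(-a\,c_{X_i}(S_i))\,L_j(S_i).$$

The product is the term indexed by the trace in the expansion of $\prod_iZ_{X_i}$. It therefore suffices to bound $\sum\exp(-a\,c'(S))$ over the sets with one given trace. If no $X_i$ is valid, the trace determines $S$, and this sum is at most $1$.

In general, let $S^*$ minimize $c'$ among these sets. For any other such $S$, the symmetric difference $U=S\mathbin{\triangle}S^*$ is a nonempty union of valid blocks $X_i$, and $U$ determines $S$. We also have $U\ne X$. Indeed, if some $S_i$ is nonempty, then $U$ misses $X_i$. If all are empty, then $S^*=\emptyset$, because $X$ is connected, and $U=S\ne X$.

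An edge separated by $U$ is separated by $S$ or by $S^*$. Hence

$$c_X(U)=c'(U)\le c'(S)+c'(S^*)\le2c'(S),$$

and so

$$\sum_S\exp(-a\,c'(S))\le1+\sum_U\exp\left(-\tfrac a2c_X(U)\right).$$

In the subgraph induced by $X$, contract $X\setminus K$ to one vertex if it is nonempty. The result is $k$-edge-connected, has at most $m+1$ vertices, and preserves each $c_X(U)$. By (1), $ak/2\ge5\ln(4m)$. Lemma 6 thus applies with $\theta=a/2$, $c=k$, and $\xi\le1/(4m)$. The last sum is at most $1/m$, which proves (10).

*The bound on $M$.* Each union involving a valid block decreases the number of valid blocks, and no other step changes this number. So the number $R$ of such unions so far is at most $m$. We have shown that $M(1+1/m)^{-R}$ is a nonnegative supermartingale with initial value $1$. With probability at least $1-\delta/(4T)$, it follows that at all times

$$M\le12T/\delta\le\exp(ak).$$

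On this event, every term of every $Z_X$ is at most $\exp(ak)$. If $S\cap X$ is neither $\emptyset$ nor $X$, then $c_X(S\cap X)\ge k$, and thus

$$\ln L_j(S\cap X)\le ak+a\,c_X(S\cap X)\le2a\,c_X(S\cap X).$$

Summing over blocks by (8) gives $\ln L_j(S)\le\frac{\varepsilon^2}{2}c_{j-1}(S)$, which is (7). □

### 5.3 Putting It Together

**Lemma 8.** *If (6) and (7) hold at all times and levels, then every comparison between two valid candidates passes the test in line 4.*

**Proof.** Substitute (6) and (7) into (4). The loss at each level $i\ge1$ is half of the gain at level $i-1$, so

$$W(B)\ge|S|+\frac\varepsilon4\sum_{i=0}^{T-1}2^ic_i(S),\qquad S=K\setminus B. \tag{11}$$

Let a comparison between $u,v\in K$ receive level $j$ in line 3, and let $B$ separate it. Then $S$ separates it too. If $j=0$, then (11) gives $W(B)\ge|S|\ge1$. If $j\ge1$, then $u$ and $v$ share a block of $H_{j-1}$, so $c_{j-1}(S)\ge k$. Since $k\ge8/\varepsilon$, we obtain $W(B)\ge\frac\varepsilon42^{j-1}k\ge2^j$. □

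We can now state the main result.

**Theorem 3.** *Consider any stream, finite or infinite and possibly adaptive, that satisfies Assumptions 1 and 2. With probability at least $1-\delta$, Algorithm 1 never drifts and, for every nonempty $C\subseteq K$, the total number of misses with both ends in $C$ is at most*

$$(Tk+1)(|C|-1)=O\left(\frac{|C|}{\varepsilon^2}\log^2\frac{n}{\varepsilon\delta}\right). \tag{12}$$

*With probability at least $1-2\delta$, in addition, fewer than $2\ell(Tk+1)|K|$ sentences co-list two valid candidates that are not yet linked.*

**Proof.** The events of Theorem 2, Lemma 5, and Lemma 7 for all $j$ hold together with probability at least $1-\delta$. By Lemma 8, each miss inside $C$ is then either stored or merges two groups that meet $C$. By Lemma 1, the former happens at most $Tk(|C|-1)$ times. The latter happens at most $|C|-1$ times.

For the last claim, put $Q=(Tk+1)|K|$. Each sentence of the stated kind yields a miss with conditional probability at least $1/\ell$. The probability that $2\ell Q$ such sentences occur and yield fewer than $Q$ misses is at most $\Pr[\mathrm{Bin}(2\ell Q,1/\ell)<Q]$. By the Chernoff bound, this is at most $\exp(-Q/4)\le\delta$. □

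**Remark 2.** Suppose that the sentences are also independent and identically distributed. The probability that the $N$th comparison is a miss is then nonincreasing in $N$, and the first $N$ of these probabilities sum to at most $Q+\delta N$. So it is at most $Q/N+\delta$, however long the tail of the distribution is.

### 5.4 Extraction from One Seed

Now consider a fixed corpus. In its *co-listing graph* on $V$, each sentence spreads one unit of weight evenly over the comparisons that it offers. We assign each sentence independently and uniformly to one of the rounds $0,\ldots,T$, and run Algorithm 1 on the rounds in turn.

**Theorem 4.** *Suppose that the contents of the sentences are fixed, and that their orders are independent and satisfy Assumptions 1 and 2. Let $C\subseteq K$ induce a subgraph of the co-listing graph whose cuts all have weight at least $2k(T+1)$. With probability at least $1-2\delta$, any one seed in $C$ extracts all of $C$ and no invalid candidate.*

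**Proof.** In one round, the number of selected comparisons across a given cut of $C$ is a sum of independent indicators with mean $\mu\ge2k$. It is below $k$ with probability at most $\exp(-\mu/8)$. Apply Lemma 6 to the graph of means, with $\theta=\frac18$ and $c=2k$. By (1), $\xi\le\delta/(8T)$. So, with probability at least $1-4\xi(T+1)\ge1-\delta$, every round has at least $k$ comparisons across every cut of $C$. Assume this, together with the events of Theorem 2 and Lemmas 5 and 7.

We show by induction that, after round $j<T$, the set $C$ lies in one block of $H_j$. By the induction hypothesis, each comparison inside $C$ in round $j$ receives level at least $j$. By Lemma 8, either it is stored in $H_j$, or its ends already share a block of $H_j$.

Let $X$ be the union of the blocks of $H_j$ that meet $C$ after the round. A cut of $X$ that splits a block has at least $k$ edges. A cut that splits no block splits $C$, and the $k$ or more comparisons of round $j$ across this cut of $C$ were all stored in $H_j$. Thus $X$ is $k$-edge-connected and is a single block.

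In round $T$, every comparison inside $C$ reaches line 6, and these comparisons connect $C$. Hence $C$ lies in one group, which contains no invalid candidate. □

For constant parameters, this takes $O(\log n)$ rounds and edge connectivity $O(\log^2 n)$. It covers Example 2 whenever the valid set has more than $2\ell k(T+1)$ members, no matter how strongly invalid candidates are attached to it.

## 6 Lower Bounds

In this section we examine how far these guarantees could be improved.

### 6.1 The Noise Threshold and the Logarithm

**Theorem 5.** *Let $0<\gamma\le\frac12$. Consider any algorithm, with or without one valid seed, that avoids drift with probability at least $\frac34$ on every stream satisfying Assumptions 1 and 2.*

*(a) If $\eta\ge\gamma$, then on some stream with $|K|=2$ it makes infinitely many misses with probability at least $\frac34$.*

*(b) Let $0<\eta<\gamma$ and $n=gq+1$, with integers $g\ge1$ and $q\ge4$. Put*

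$$\chi=\frac{(\gamma-\eta)^2}{\eta(1-\eta)},\qquad d=\left\lfloor\frac{\ln(q/4)}{\chi}\right\rfloor.$$

*Then on some nonadaptive stream with $|K|=g+1$, it makes at least $gd/4$ misses with probability at least $\frac13$.*

**Proof.** (a) Compare a valid seed $u$ with $v$ forever, and let $v$ come first independently with probability $\gamma$. This is allowed whether or not $v$ is valid. So the two are ever linked with probability at most $\frac14$.

(b) Take a valid seed $u$ and $g$ bins of $q$ candidates. Choose one valid candidate in each bin, independently and uniformly. Compare every candidate in the bins with $u$ exactly $d$ times. Independently each time, it comes first with probability $\gamma$ if it is valid and $\eta$ otherwise.

Fix a bin, and consider the alternative in which this bin has no valid candidate. The likelihood ratio of the actual distribution to the alternative is an average of $q$ terms. Under the alternative, these are independent, with mean $1$ and second moment $(1+\chi)^d\le q/4$. The ratio therefore has variance at most $\frac14$, and the total variation distance is at most $\frac14$.

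Under the alternative, $u$ is linked to a member of the bin with probability at most $\frac14$. Under the actual distribution, this probability is then at most $\frac12$. So the bin contributes $d$ misses with probability at least $\frac12$.

The total number of misses has mean at least $gd/2$ and never exceeds $gd$. It is thus at least $gd/4$ with probability at least $\frac13$, and the same holds for some fixed choice of $K$. □

For constant parameters with $\eta>0$, part (b) gives $\Omega(|K|\log(n/|K|))$ misses. With $m=|K|$, Theorem 3 gives $O(|K|\log n\cdot\log(|K|\log n))$. The proof of (a) also shows that the fault rate $\frac13$ in Remark 1 is sharp: at that rate, $v$ can be made to come first with probability $\frac13$ whether it is valid or not.

### 6.2 The Role of Order

One might hope that any noisy signal of similarity, such as a shared context, would serve as well as order. In the *symmetric model*, a comparison reveals a bit instead of an order. The bit is $1$ with conditional probability at least $\gamma$ if both candidates are valid, and at most $\eta$ if exactly one is valid. Otherwise it is unrestricted.

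We use the planted clique hypothesis (see [11]) in the following form. Let $r=\lceil n^{1/3}\rceil$, and plant a clique on $r$ random vertices of $G(n,\frac12)$. Then no polynomial-time algorithm finds a clique of size at least $r/2$ with probability at least $\frac12$ for all large $n$.

**Theorem 6.** *Assume the planted clique hypothesis. In the symmetric model with $\gamma=\frac12$ and $\eta=\frac14$, no polynomial-time algorithm can, on every stream and with probability at least $\frac12$, both avoid drift and make at most $|K|^2/4$ misses.*

**Proof.** Let $K$ be the planted clique. Present every two vertices once, with the bit $0$ if they are nonadjacent and a fair random bit otherwise. Given $K$, this stream obeys the symmetric model.

Without drift, every group that meets $K$ is contained in $K$. If all these groups have fewer than $r/2$ members at the end, then more than $r^2/4$ comparisons inside $K$ have unlinked ends, and each was a miss. A successful run therefore produces a group that is a clique of size at least $r/2$. Checking all groups finds it. □

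The difference lies in Lemma 2. An order that supports "$u$ is valid and $v$ is not" counts even more strongly against the reverse hypothesis, and this makes the evidence submodular. A symmetric bit can support both hypotheses at once.

## 7 Discussion and Critiques

First, the assumptions can fail. A polysemous word can systematically follow items that are invalid for the concept in question, and a copied sentence has a predictable order. A familiar item may also nearly always precede a rare one, which violates Assumption 2. This last failure does not affect Theorem 2. Moreover, (12) holds for any rule that selects at most one comparison per sentence without looking at its order, and it needs the assumptions only for the selected comparisons. One may therefore compare only candidates of similar frequency.

Second, our results concern Algorithm 1 of this paper, and do not certify the algorithm of [6]. The constants in (1) are large, and we report no experiments. Candidates with very few mentions remain unlinked. Theorem 5 shows that some such loss is unavoidable when no false extraction is allowed.

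Third, the bounds are not quite tight. For constant parameters with $\eta>0$ and $m=|K|\le\sqrt n$, a factor of $O(\log|K|+\log\log n)$ separates Theorems 3 and 5. We do not know whether it can be removed.

## 8 Related Work

The closest work is that of Wu et al. [3], [6], from which we take the extraction problem and the principle that valid items come first. Drift has been countered by making concepts mutually exclusive [4], and explained for certain algorithms as convergence to a dominant eigenvector [12]. Co-training [13] has been analyzed under an expansion assumption, for learners that are never confident but wrong [14]. Later work on self-training allows errors, but still assumes expansion and bounds an average error rate [15]. Theorem 3 needs no expansion and rules out even one false extraction on an adaptive stream.

Recovery from noisy pairwise data has mostly been studied on fixed graphs, with a model for every item. Chen, Suh, and Goldsmith [16] give information-theoretic conditions in terms of minimum cuts. Yang and Ma [17] recently obtained exact recovery of the top items on general comparison graphs, assuming the Bradley–Terry–Luce model and polylogarithmic algebraic connectivity. Theorem 4 has a different scope: it uses a seed, needs only edge connectivity within the set to be extracted, and places no model on the invalid candidates. Leaving everything outside a planted set to an adversary follows Feige and Kilian [18]. In corruption detection [19], [20], unreliable vertices are likewise unconstrained, but the guarantees assume a truthful majority and an expander.

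Our algorithm combines several known ideas. Counting abstentions while forbidding errors comes from the "knows what it knows" framework [21]; we count only abstentions on valid candidates. Testing by betting and mixing supermartingales are standard in sequential inference [22]. Minimum cuts were used for learning with few labels by Blum and Chawla [23]. The levels resemble sparse connectivity certificates [24], and the use of cut counting within strong components follows [7]. To our knowledge, the new ingredients are the solvency test with its submodular bound (Lemma 4) and the control of cuts under adaptive unions (Lemma 7).

## 9 Conclusion

We studied semantic bootstrapping on adversarial streams in which an invalid item overtakes a valid one less often than valid items overtake each other. Under this condition, an efficient algorithm can, with high probability, learn from its own conclusions forever without drift, while missing only polylogarithmically many comparisons per valid fact. The condition is necessary, and so is one logarithmic factor. Closing the remaining gap and modeling polysemy are natural next steps.
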